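# Spurious Finite Element Solutions in Nonlinear Unique Continuation: A Sharp Amplitude Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the piecewise linear finite element discretization of the energy $\frac12\int(1+v^2)|\nabla v|^2$, which Burman, Larson, Larsson, and Lundholm use to learn a solution operator for nonlinear unique continuation. The continuous Dirichlet problem has exactly one bounded solution, and we ask whether fine meshes inherit this property. In two and three dimensions, the answer changes when the amplitude of the boundary data passes $2\sqrt2$. Below this value, the discrete energy has exactly one critical point on every sufficiently fine quasi-uniform mesh, and it converges optimally. Above it, there are quasi-uniform, shape regular meshes with at least $2^{c/h}$ strict local minimizers, even for constant data. These can converge to wrong limits: the boundary condition is lost in two dimensions and the differential equation in three. In the plane, the same threshold is sharp for the optimal error estimate of the discrete inverse problem.

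## 1 Introduction

Recovering the solution of an elliptic equation from interior measurements is severely ill-posed, but becomes Lipschitz stable if the boundary values belong to a known finite-dimensional set. Burman, Larson, Larsson, and Lundholm [1] build a method for nonlinear equations on this fact. They parameterize the boundary data, train a network to map the parameters to the finite element solution, and fit the parameters to the measurements. In their nonlinear examples the training loss is based on

$$E(v)=\frac12\int_\Omega(1+v^2)|\nabla v|^2 \tag{1.1}$$

This presupposes that the boundary data determine the finite element solution. It is argued in [1] that the spatial discretization has no spurious local minima because the functional is convex. However, the integrand in (1.1) is convex only for $|v|\le1/\sqrt3$. The continuous problem becomes convex after a change of the dependent variable, but that change does not preserve the finite element space.

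We therefore ask whether the discrete energy has spurious local minima on fine meshes, and whether they matter as $h\to0$.

**Contributions.** Let $d\in\{2,3\}$ be the dimension and $g$ the Dirichlet data.

- If $\max|g|<2\sqrt2$, then on all sufficiently fine quasi-uniform meshes there is exactly one discrete critical point, and its $H^1$-error is $O(h)$. No angle condition is needed (Theorem 3.2).
- For every $g$ with $\max|g|>2\sqrt2$ on the square or the cube, we construct a quasi-uniform, shape regular family of meshes with at least $2^{c/h}$ nondegenerate local minimizers (Theorem 5.3). Furthermore:
  1. For $d=2$, the limits of these minimizers include the solutions for *all* small one-sided perturbations of $g$ on a part of the boundary (Theorem 5.5).
  2. For $d=3$, some limits have the right boundary values but do not solve the equation (Theorem 5.6).
- The optimal $H^1$-estimate for the inverse problem, proved in [1] for a linear model, holds for (1.1) below the threshold. In the plane it fails above the threshold, even with a single unknown coefficient (Theorem 6.1).

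**Previous Works.** Finite element methods for linear unique continuation with finite-dimensional traces are analyzed in [2, 3]. The learning method is developed in [4]. It is observed there that the energy gap for (1.1) contains a remainder without a sign, which is handled by restricting the competitors.

For the equation $-\nabla\cdot(\kappa(x,u)\nabla u)=f$, convergence of Galerkin solutions goes back to [5, 6]. André and Chipot [7] prove uniqueness on suitable fine meshes and give a counterexample with a coefficient adapted to a fixed mesh. Pollock and Zhu [8] replace global fineness by a bound on the elementwise oscillation, using acute meshes in the plane. General nonlinear theory [9] gives uniqueness near a nonsingular exact solution.

**Comparison with Earlier Results.** Unlike the equation just mentioned, the Euler–Lagrange equation of (1.1) has a term that is quadratic in the gradient and does not pass to weak limits. Our uniqueness result holds in the whole finite element space, and our counterexamples keep the equation and the data fixed as $h\to0$. We are not aware of an earlier sharp threshold or nonconvergence result of this kind.

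Several tools are borrowed. Inequality (3.2) is a form of the one-sided condition for elliptic systems [10], and testing with a Green's function times the solution comes from the same theory [11]. Theorem 3.2 uses a compactness argument in the manner of Schatz [12]. That flat elements act as constraints or penalties is known [13, 14, 15]. The three-dimensional construction has the scaling of Cioranescu and Murat [16].

**Outline.** Section 2 introduces the problem, and Section 3 treats data below the threshold. Section 4 constructs an element with two stable states, which Section 5 uses for data above the threshold. Section 6 returns to the inverse problem, and Section 7 concludes.

**Notation.**

- The $L^2(D)$ norm and product are $\|\cdot\|_D$ and $(\cdot,\cdot)_D$, with $D=\Omega$ omitted. We write $|v|_D=\sup_D|v|$.
- The constants in $\lesssim$ and $\sim$ are independent of $h$.
- $E_T$ is the energy (1.1) on a simplex $T$, and $[P_1,\dots,P_k]$ is a convex hull.
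- A local minimizer is *nondegenerate* if its Hessian is positive definite.

## 2 Model Problem and Finite Element Method

### 2.1 The Continuous Problem

Let $\Omega\subset\mathbb R^d$ be a convex polytope, and let the boundary data be given by $g\in H^2(\Omega)$. Define the Kirchhoff transform and its inverse by

$$a(s)=1+s^2,\qquad \Phi(s)=\int_0^s\sqrt{a},\qquad \Psi=\Phi^{-1}$$

Then $E(v)=\frac12\|\nabla\Phi(v)\|^2$ and

$$E'(v)\chi=(a(v)\nabla v,\nabla\chi)+(v|\nabla v|^2,\chi)=(\nabla\Phi(v),\nabla(\Phi'(v)\chi)) \tag{2.1}$$

A bounded $v\in H^1(\Omega)$ is a weak solution if (2.1) vanishes for all bounded $\chi\in H^1_0(\Omega)$, that is, if $\Phi(v)$ is harmonic. With $\mathcal H$ denoting harmonic extension, the only such solution with trace $g$ is

$$u=u(g)=\Psi(w),\qquad w=\mathcal H\Phi(g) \tag{2.2}$$

Both $u$ and $w$ belong to $H^2(\Omega)\subset W^{1,6}(\Omega)$, with norms bounded in terms of $\|g\|_{H^2}$, and $|u|_\Omega\le|g|_{\partial\Omega}$.

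### 2.2 The Discrete Problem

Let $V_h$ be the continuous piecewise linears on a quasi-uniform, shape regular simplicial mesh $\mathcal T_h$. Let $\pi_h$ be nodal interpolation and $V_{h,0}=V_h\cap H^1_0(\Omega)$. The discrete problem is

$$\boxed{u_h\in\pi_hg+V_{h,0}:\qquad E'(u_h)\chi=0\qquad\forall\chi\in V_{h,0}} \tag{2.3}$$

It has a solution because $E$ is coercive.

We often transform the nodal values. The map $Y(W)=\pi_h\Psi(W)$ is a diffeomorphism from $\pi_hw+V_{h,0}$ onto $\pi_hg+V_{h,0}$, and we define $D_T$ by

$$E_T(Y(W))=\tfrac12\|\nabla W\|_T^2+D_T(W)$$

**Lemma 2.1.** *For $W,\chi\in V_h$, with constants depending on a bound for $|W|_T$,*

$$|D_T'(W)\chi|\lesssim h\int_T|\nabla W|^2\big(|\nabla\chi|+|\nabla W||\chi|\big) \tag{2.4}$$

$$|D_T''(W)(\chi,\chi)|\lesssim h\int_T|\nabla W|\big(|\nabla\chi|^2+|\nabla W|^2\chi^2\big) \tag{2.5}$$

*Proof.* Let $s$ be the value of $W$ at a vertex of $T$, and let $p=h\nabla W|_T$. By scaling, $D_T=h^{d-2}F(s,p)$, where $F$ has uniformly bounded derivatives up to order five. We have $h\nabla Y(W)=\Psi'(s)p+O(|p|^2)$ and $a(Y(W))=a(\Psi(s))+O(|p|)$. Since $a(\Psi)(\Psi')^2=1$, it follows that $F=O(|p|^3)$ for every $s$. Taylor's formula gives $|\partial_s^j\partial_p^kF|\lesssim|p|^{3-k}$ for $j+k\le2$. The chain rule and equivalence of norms for affine functions finish the proof. ∎

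## 3 Analysis Below the Threshold

For any $z\in\pi_hg+V_{h,0}$, testing (2.3) with $u_h-z$ gives

$$\int_\Omega(1+2u_h^2-zu_h)|\nabla u_h|^2=(a(u_h)\nabla u_h,\nabla z) \tag{3.1}$$

The polynomial $1+2s^2-cs$ has discriminant $c^2-8$. Hence, for each $m<2\sqrt2$,

$$\boxed{1+2s^2-cs\gtrsim a(s)\qquad s\in\mathbb R,\ |c|\le m} \tag{3.2}$$

### 3.1 Convergence of All Discrete Solutions

**Lemma 3.1.** *Let $h\to0$ along a sequence, let $g_h\rightharpoonup g$ in $H^2(\Omega)$, and suppose $|g_h|_{\partial\Omega}\le m<2\sqrt2$. If $u_h$ solves (2.3) with data $g_h$, then $\Phi(u_h)\to\Phi(u(g))$ in $H^1(\Omega)$.*

*Proof.* **Energy bound.** Take $z=\pi_hu(g_h)$ in (3.1). Using (3.2), the bound $a\lesssim1+|\Phi|$, and Friedrichs' inequality, we get

$$\|\nabla\Phi(u_h)\|^2\lesssim\int_\Omega a(u_h)|\nabla z|^2\lesssim(1+\|\Phi(u_h)\|)\|\nabla z\|_{L^4}^2\lesssim1+\|\nabla\Phi(u_h)\|$$

Along a subsequence, $\Phi(u_h)\rightharpoonup\Phi(\bar u)$ in $H^1$, where $\bar u$ has trace $g$. Moreover, $u_h$ is bounded in $L^{12}$ and converges to $\bar u$ almost everywhere and in $L^4$.

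**Maximum principle for the limit.** Let $0\le\phi\in C_c^\infty(\Omega)$ and $\xi=\pi_h(\phi u_h)-\phi u_h$. On each element,

$$|\xi|_T\lesssim h|u_h|_T,\qquad|\nabla\xi|_T\lesssim h(|\nabla u_h|_T+|u_h|_T)$$

Elementwise norm equivalence therefore gives

$$|E'(u_h)\xi|\lesssim h\int_\Omega a(u_h)(|\nabla u_h|^2+u_h^2)\lesssim h$$

With $\Theta(s)=s^2/2+s^4/4$, we obtain

$$\int_\Omega\phi(1+2u_h^2)|\nabla u_h|^2+(\nabla\Theta(u_h),\nabla\phi)=E'(u_h)(\phi u_h)=O(h)$$

The gradients $\nabla\Theta(u_h)=u_h\sqrt{a(u_h)}\,\nabla\Phi(u_h)$ are bounded in $L^{3/2}$. Thus $\Theta(\bar u)\in W^{1,3/2}$ is subharmonic and has trace $\Theta(g)$. For $0\le f\in L^2$, we may test with the nonnegative function $(-\Delta)^{-1}f\in H^2\cap H_0^1\subset W_0^{1,3}$. This gives $(\Theta(\bar u)-\mathcal H\Theta(g),f)\le0$, and hence $|\bar u|\le m$.

**Strong convergence.** Fix $z\in g+W_0^{1,4}$ with $|z|\le m$, and use $z_h=\pi_h(z+g_h-g)$ in (3.1). Then $z_h\to z$ in $W^{1,4}$ and uniformly. For small $h$, the weights

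$$\kappa_h=(1+2u_h^2-z_hu_h)/a(u_h)$$

are bounded above and below by positive constants, and they converge almost everywhere. The left side of (3.1) is $\int\kappa_h|\nabla\Phi(u_h)|^2$. Expanding it around $\nabla\Phi(\bar u)$ gives

$$\lim\int_\Omega\kappa_h|\nabla(\Phi(u_h)-\Phi(\bar u))|^2=(a(\bar u)\nabla\bar u,\nabla z)-\int_\Omega(1+2\bar u^2-z\bar u)|\nabla\bar u|^2$$

By approximation and truncation we can let $z\to\bar u$ in $H^1$ and almost everywhere, keeping $|z|\le m$. The right side then tends to zero, so $\Phi(u_h)\to\Phi(\bar u)$ in $H^1$.

Finally, $u_h|\nabla u_h|^2=(u_h/a(u_h))|\nabla\Phi(u_h)|^2$ now converges in $L^1$. We can pass to the limit in (2.3), and (2.2) shows that $\bar u=u(g)$. ∎

### 3.2 Error Estimate and Uniqueness

**Theorem 3.2.** *Let $m<2\sqrt2$ and $M>0$. There are $h_0,C>0$, depending only on $m$, $M$, $\Omega$, and the mesh constants, with the following property. If $h\le h_0$, $|g|_{\partial\Omega}\le m$, and $\|g\|_{H^2}\le M$, then (2.3) has exactly one solution, and*

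$$\boxed{\|u-u_h\|_{H^1(\Omega)}\le Ch} \tag{3.3}$$

*Proof.* For any solution $u_h$, set

$$z=\pi_hu,\qquad e=u_h-z,\qquad\nu^2=\int_\Omega(1+e^2)|\nabla e|^2$$

Interpolation estimates give

$$\|a(z)\nabla z-a(u)\nabla u\|+\big\|z|\nabla z|^2-u|\nabla u|^2\big\|_{L^{4/3}}\lesssim h$$

so that $|E'(z)\chi|\lesssim h\|\nabla\chi\|$ on $V_{h,0}$. Expanding the difference $E'(u_h)e-E'(z)e$, we find

$$-E'(z)e=\int_\Omega(1+2u_h^2-zu_h)|\nabla e|^2+e(4z+3e)\nabla z\cdot\nabla e+e^2|\nabla z|^2$$

By (3.2) and Young's inequality,

$$\nu\lesssim\|e\nabla z\|+h\lesssim\|e\|_{L^4}+h \tag{3.4}$$

Suppose that no choice of $h_0$ and $C$ gives $\nu\le Ch$. Then $\nu/h\to\infty$ along a sequence of meshes, data, and solutions with $h\to0$. We may assume that the data converge weakly in $H^2$, and we denote the exact solution for the limit data by $\bar u$. Then $z\to\bar u$ in $W^{1,4}$. Lemma 3.1 gives

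$$\nu\lesssim\|\nabla\Phi(u_h)-\sqrt{a(u_h)}\,\nabla z\|\to0$$

Along a subsequence, $e/\nu$ converges weakly in $H^1_0$ and strongly in $L^4$ to some $\hat e$. By (3.4), $\hat e\ne0$.

On the other hand, $E'(u_h)\chi-E'(z)\chi-E''(z)(e,\chi)$ equals

$$\int_\Omega\big(e^2\nabla z+(2ze+e^2)\nabla e\big)\cdot\nabla\chi+\big(2e\nabla z\cdot\nabla e+(z+e)|\nabla e|^2\big)\chi$$

which is $O(\nu^2\|\chi\|_{W^{1,\infty}})$. Take $\chi=\pi_h\phi$ with $\phi\in C_c^\infty(\Omega)$ and divide by $\nu$. In the limit, $E''(\bar u)(\hat e,\phi)=0$. The form $E''(\bar u)$ is continuous on $H_0^1$, and $E''(\bar u)(\phi,\phi)=\|\nabla(\Phi'(\bar u)\phi)\|^2$ because $\Phi(\bar u)$ is harmonic. Hence $\hat e=0$, a contradiction. This proves (3.3) for every solution.

By (3.3) and an inverse estimate, all solutions are uniformly bounded in $W^{1,6}$. So are their transforms $W=\pi_h\Phi(u_h)$. On a fixed ball of $W^{1,6}$, finite element functions satisfy $h|\nabla W|_\Omega\lesssim h^{1/2}$, and (2.5) gives

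$$\sum_T|D_T''(W)(\chi,\chi)|\lesssim h^{1/2}\|\nabla\chi\|^2\qquad\chi\in V_{h,0}$$

For small $h$, the function $E\circ Y$ is therefore strictly convex on that ball and has at most one critical point there. ∎

**Remark.** For constant data with $|g|\le2\sqrt2$, taking $z=g$ in (3.1) gives uniqueness on every mesh.

## 4 A Bistable Macro Element

For $c>2\sqrt2$, the function $s\mapsto a(s)(s-c)^2$ has a second local minimum. We realize this function approximately as the energy of a subdivided simplex. For this we need a finite element function whose Dirichlet energy is concentrated near its maximum value, and we need all other interior modes to be stiff.

### 4.1 Construction

We use two operations on a triangulation carrying a continuous piecewise affine function $\psi$.

- **Attachment.** Let $p$ lie in a facet $F$ of an element $K$ with barycenter $b_K$. Insert the vertex $p^\eta=(1-\eta)p+\eta b_K$ and split $K$ into $d+1$ simplices, leaving $\psi$ unchanged. The simplex with base $F$ has volume $\eta|K|/(d+1)$, and we call it the *lock* of $p$.
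- **Flip.** Let two elements share a facet whose relative interior meets the segment joining their opposite vertices. Replace them by the $d$ simplices around that segment, and reinterpolate $\psi$.

Both operations preserve conformity. We describe the points for $\eta=0$. For $\eta>0$ we use the same barycentric coordinates in the element being split.

Let $S=[P_1,\dots,P_{d+1}]$, with the origin $O$ at its barycenter, so that $\sum P_i=0$. Split $S$ at $O$, let $\psi$ be the hat function of $O$, and fix $\epsilon,\gamma\in(0,1/4)$.

**The case $d=2$.** With $\lambda=(1+\gamma)\epsilon$, attach successively

$$A_1=\frac{\epsilon P_2}{1-\lambda}\ \text{ in }[O,P_1,P_2],\qquad A_2=(1-\lambda)A_1+\lambda P_1\ \text{ in }[O,P_1,A_1],\qquad A_3=\epsilon P_3\ \text{ in }[O,P_1,P_3]$$

Since $A_2+A_3=\gamma\epsilon P_1$, we can flip the edge $[O,P_1]$. This creates $[O,A_2,A_3]$ and $[P_1,A_2,A_3]$.

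**The case $d=3$.** Attach

$$A_1=\epsilon(2P_1+P_3)\ \text{ in }[O,P_1,P_2,P_3],\qquad A_2=\epsilon(2P_2+P_4)\ \text{ in }[O,P_1,P_2,P_4]$$

Since $A_1+A_2=\epsilon(P_1+P_2)$, we can flip the face $[O,P_1,P_2]$. Next attach

$$A_3=\tfrac{1-\gamma}2(\epsilon P_1+A_1)\ \text{ in }[O,P_1,A_1,A_2],\qquad A_4=\tfrac{1-\gamma}2(\epsilon P_2+A_2)\ \text{ in }[O,P_2,A_1,A_2]$$

Since $A_3+A_4=(1-\gamma)(A_1+A_2)$, we can flip the face $[O,A_1,A_2]$.

In both cases, every element that is split, flipped, or created by a flip has positive volume at $\eta=0$. In particular, no lock is ever modified. The construction is thus valid for small $\eta>0$. As $\eta\to0$, the gradient of $\psi$ stays bounded, and $\psi$ converges uniformly and in $H^1$ to a function $\psi_S$. We have $0\le\psi_S\le1$ and $\psi_S=0$ on $\partial S$.

**Lemma 4.1.** *Given $\epsilon$, for all sufficiently small $\gamma$,*

$$\int_S(1-\psi_S)|\nabla\psi_S|^2\le4\epsilon\|\nabla\psi_S\|_S^2 \tag{4.1}$$

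*Proof.* Constants here may depend on $\epsilon$, but not on $\gamma$.

For $d=2$, let $S'=[O,A_2,A_3]$, which has area $\sim\gamma$. Its nodal values are $1$, $1-(2+\gamma)\epsilon$, and $1-\epsilon$. Thus $\psi_S$ changes by at least $\epsilon$ between $O$ and the midpoint of $[A_2,A_3]$, which are at distance $\sim\gamma$.

For $d=3$, let $S'$ be the region of the last flip. The nodal values there are $1$ at $O$, $1-3\epsilon$ at $A_1,A_2$, and $1-2(1-\gamma)\epsilon$ at $A_3,A_4$. The element $[A_1,A_2,A_3,A_4]$ has volume

$$\gamma(1-\gamma)\epsilon^3|\det(P_1,P_2,P_3)|/6$$

The function changes by at least $\epsilon$ between the midpoints of $[A_1,A_2]$ and $[A_3,A_4]$, which are at distance $\sim\gamma$.

In both cases $\|\nabla\psi_S\|_{S'}^2\gtrsim\gamma^{-1}$ and $1-\psi_S\le3\epsilon$ on $S'$. Outside $S'$, the gradient remains bounded as $\gamma\to0$. This proves (4.1). ∎

We finally place a small copy of this construction at a vertex. Let $T=[P_1,Q_2,\dots,Q_{d+1}]$, call $P_1$ the *anchor*, and let $0<\rho<1$. For $i=2,\dots,d+1$, attach

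$$P_i=P_1+\rho(Q_i-P_1)\quad\text{in }[P_1,\dots,P_{i-1},Q_i,\dots,Q_{d+1}]$$

Then apply the construction above in the element $[P_1,\dots,P_{d+1}]$, and extend $\psi$ by zero. The result has 13 triangles or 27 tetrahedra, with no new vertex on $\partial T$. Let $V_T$ be its space of continuous piecewise linears vanishing on $\partial T$.

### 4.2 The Condensed Energy

**Proposition 4.2.** *Fix $T$, its anchor, and $2\sqrt2<m<M$. For every sufficiently small $\rho$, the subdivision can be chosen so that the following hold for affine $\ell$ with $m\le\ell\le M$ on $T$. All constants are independent of $\rho$.*

1. *The function $v\mapsto E_T(\ell+v)-E_T(\ell)$ on $V_T$ has nondegenerate local minimizers $v^0(\ell)$ and $v^1(\ell)$, smooth in $\ell$, with $|v^0|_T<1\le|v^1|_T\lesssim1$. Denote its values there by $R^0(\ell)$ and $R^1(\ell)$.*
2. *$R^0$ has bounded derivatives up to order five and vanishes to fourth order at constant $\ell$.*
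3. *For affine $\chi$, with $n(\chi)=\rho^{d-2}(|\chi(P_1)|+\rho|\chi|_T)$,*

$$|(R^1)'\chi|\lesssim n(\chi),\qquad|(R^1)''(\chi,\chi)|\lesssim n(\chi)|\chi|_T,\qquad(R^1)'\chi\gtrsim n(\chi)\ \text{ if }\chi\ge0 \tag{4.2}$$

*Proof.* We choose $\epsilon$, $\gamma$, $\rho$, and $\eta$ in this order.

**One mode.** Let $\psi_T$ be the function of Lemma 4.1 for $S=T$, and put $q(\ell,t)=E_T(\ell+t\psi_T)-E_T(\ell)$. For a constant $c\in[m,M]$,

$$\partial_tq(c,t)=\|\nabla\psi_T\|_T^2\,t\,(1+c^2+3c\mu_1t+2\mu_2t^2),\qquad\mu_k=\frac{\int_T\psi_T^k|\nabla\psi_T|^2}{\|\nabla\psi_T\|_T^2}$$

If $\mu_1=\mu_2=1$, the nondegenerate local minimizers are

$$t^0=0,\qquad t^1=-\tfrac14\big(3c+\sqrt{c^2-8}\big)\in(-c,-2)$$

By (4.1), $1-8\epsilon\le\mu_k\le1$. We can therefore fix $\epsilon$ and $\gamma$ so that $q(c,\cdot)$ has nondegenerate local minimizers $0$ and $t^1\in(-c,-2)$ for all $c\in[m,M]$.

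These extend to smooth branches $t^i(\ell)$ for $\ell$ near those constants. Let $r^i(\ell)=q(\ell,t^i(\ell))$. For affine $\chi$,

$$(r^1)'(c)\chi=E_T'(c+t^1\psi_T)\chi=(t^1)^2\int_T(c+t^1\psi_T)|\nabla\psi_T|^2\chi$$

The first term of (2.1) drops out because $\nabla\chi$ is constant and $a(c+t^1\psi_T)\nabla\psi_T$ is the gradient of a function vanishing on $\partial T$. Since $c+t^1\psi_T>0$, we get $(r^1)'(\ell)\chi\gtrsim|\chi|_T$ for $\chi\ge0$ and $\ell$ near the constants.

**Scaling.** Put $\ell_\rho=(1-\rho)\ell(P_1)+\rho\ell$. For the function $\psi$ on the subdivision of $T$, a dilation gives

$$E_T(\ell+t\psi)-E_T(\ell)\to\rho^{d-2}q(\ell_\rho,t)\qquad\text{as }\eta\to0$$

For small $\rho$, the function $\ell_\rho$ is close to a constant in $[m,M]$. Since $\rho^{d-2}|\chi_\rho|_T\sim n(\chi)$, the function $\ell\mapsto\rho^{d-2}r^1(\ell_\rho)$ satisfies (4.2).

**The remaining modes.** In this step $\rho$ is fixed, and constants may depend on it. Write $V_T=\mathbb R\psi\oplus X$, where $X=\{\zeta\in V_T:\zeta(O)=0\}$. On the lock $L$ of an attached point $p$,

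$$|\zeta(p^\eta)-\zeta(p)|\lesssim\eta|\nabla\zeta|_L\lesssim\eta^{1/2}\|\nabla\zeta\|_T$$

Here $\zeta(p)$ is a convex combination of values at earlier vertices. Induction gives $|\zeta|_T\lesssim\eta^{1/2}\|\nabla\zeta\|_T$ for $\zeta\in X$. The same bound holds for $\|\nabla\zeta\|_{L^1(T)}$, since $|K||\nabla\zeta|_K\le|\partial K||\zeta|_K$ on every simplex. As $\nabla\psi$ is bounded, we obtain

$$E_T(\ell+t\psi+\zeta)-E_T(\ell)=\rho^{d-2}q(\ell_\rho,t)+\frac12\int_Ta(\ell+t\psi)|\nabla\zeta|^2+o(1) \tag{4.3}$$

uniformly for bounded $\ell$, $t$, and $\|\nabla\zeta\|_T$.

Use coordinates on $X$ that are orthonormal for the Dirichlet product. All terms of (4.3) are then polynomials of degree at most four with bounded coefficients. Along a sequence $\eta\to0$ they converge, with all derivatives, on bounded sets. The limit of the integral is a positive definite quadratic form in $\zeta$. Hence the limit polynomial has the nondegenerate local minimizers $(t^i(\ell_\rho),0)$.

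By the implicit function theorem and compactness, these minimizers persist for small $\eta$ in the sequence, and $R^i(\ell)\to\rho^{d-2}r^i(\ell_\rho)$ in $C^5$. Since $n$ is a norm for fixed $\rho$, we can choose $\eta$ so that (4.2) holds with its constants changed by at most a factor of two. Assertion 1 and the derivative bounds in assertion 2 follow in the same way.

Finally, $v^0=0$ for constant $\ell$, by local uniqueness. Integration by parts gives $E_T'(\ell)v=-|\nabla\ell|^2(\ell,v)_T$ for $v\in V_T$. Nondegeneracy then yields $v^0=O(|\nabla\ell|^2)$ and $R^0=O(|\nabla\ell|^4)$. ∎

## 5 Analysis Above the Threshold

### 5.1 The Meshes

Let $\Omega=(-\frac12,\frac12)^d$ and $g\in H^2(\Omega)$ with $|g|_{\partial\Omega}>2\sqrt2$. Since $E$ is even, we may assume that $\max_{\partial\Omega}g>2\sqrt2$. Fix

$$2\sqrt2<m<m_1<\max_{\partial\Omega}g,\qquad M=|g|_{\partial\Omega}+2$$

In this section, $\mathcal T_h$ is the standard Kuhn triangulation of the uniform grid of width $h$. We select a set $J_h$ of *host* elements.

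- For $d=2$, let $\Gamma=\{x\in\partial\Omega:g(x)>m_1\}$. For each node $p\in\Gamma$ at distance at least $2h$ from the corners, let $p'$ be its interior neighbor in the normal direction. Choose a triangle with edge $[p,p']$, and take $p$ as its anchor.
- For $d=3$, fix a closed ball $B\subset\Omega$ on which $u>m_1$. For each point of $B\cap h^{1/3}\mathbb Z^3$, choose a tetrahedron containing it, with any vertex as anchor.

For small $h$ the hosts are distinct and $\#J_h\sim h^{-1}$. Subdivide each host by a scaled copy of the subdivision in Proposition 4.2, with $\rho$ to be fixed independently of $h$. The resulting meshes $\mathcal T_h^*$ are conforming. Their elements are translates of finitely many simplices scaled by $h$, so the family is quasi-uniform and shape regular.

The symbols $V_h$ and $\pi_h$, and all sums over elements or nodes, continue to refer to $\mathcal T_h$.

### 5.2 The Discrete Green's Function

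For $v\in V_h$ and $\chi\in V_{h,0}$,

$$(\nabla v,\nabla\chi)=h^{d-2}\sum_{ij}(v_i-v_j)(\chi_i-\chi_j) \tag{5.1}$$

where the sum runs over the edges parallel to the axes. For an interior node $x$, define $G_x\in V_{h,0}$ by $(\nabla G_x,\nabla\chi)=\chi(x)$ for all $\chi\in V_{h,0}$. It is nonnegative. For $e\in V_{h,0}$ and $\alpha\in[0,1]^{J_h}$, set

$$K_x(e)=\sum_T|G_x|_T\|\nabla e\|_T^2,\qquad U_\alpha(x)=h^{d-2}\sum_{T\in J_h}\alpha_T|G_x|_T$$

For $d=2$, we also regard $\alpha$ as a function on the boundary nodes, equal to $\alpha_T$ at the anchor of $T$ and zero elsewhere. Its discrete harmonic extension is $\mathcal H_h\alpha$.

**Lemma 5.1.** *The following hold.*

1. *$|G_x|_\Omega+\|\nabla G_x\|^2\lesssim h^{-1}$, and $G_x(y)\sim|G_x|_T$ at each vertex $y\notin\partial\Omega$ of an element $T$.*
2. *$(\nabla e,\nabla\pi_h(G_xe))\gtrsim e(x)^2+K_x(e)$.*
3. *If $b_T\ge0$ and $\sum_Tb_T|G_x|_T\le\theta$ for all $x$, then $\sum_Tb_T|\chi|_T^2\lesssim\theta\|\nabla\chi\|^2$ on $V_{h,0}$.*
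4. *$h^d\sum_xG_x\gtrsim1$ on each compact subset of $\Omega$, for small $h$.*
5. *$U_\alpha\lesssim1$. For $d=2$, also $U_\alpha\sim\mathcal H_h\alpha$ at the interior nodes.*

*Proof.* (1) The first bound follows from $|\chi|_\Omega\lesssim h^{-1/2}\|\nabla\chi\|$ on $V_{h,0}$. Superharmonicity gives $G_x(j)\le2d\,G_x(i)$ when $j$ is an axis neighbor of an interior node $i$. The interior nodes of a grid cube are connected by axis edges, which gives the comparison.

(2) Write $G=G_x$, and insert in (5.1) the identity

$$2(e_i-e_j)(G_ie_i-G_je_j)=(G_i+G_j)(e_i-e_j)^2+(G_i-G_j)(e_i^2-e_j^2)$$

The last terms sum to $e(x)^2$. On each element, $h^2|\nabla e|^2$ is the sum of $(e_i-e_j)^2$ over its $d$ axis edges. An edge with $e_i\ne e_j$ has an interior endpoint, so by (1) the first terms control $K_x(e)$.

(3) Put $b_i=\sum_{T\ni i}b_T$. Let $\Lambda$ be the maximum of $\sum_ib_i\chi_i^2/\|\nabla\chi\|^2$. A maximizer satisfies $\Lambda\chi(x)=\sum_ib_i\chi_iG_x(i)$. Choosing $x$ where $|\chi|$ is largest gives $\Lambda\le(d+1)\theta$.

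(4) Take $\phi\in C_c^\infty(\Omega)$ equal to one near the compact set. By (5.1), $\pi_h\phi=\sum_xc_xG_x$ with $|c_x|\lesssim h^d$.

(5) For $d=2$, (5.1) gives $\mathcal H_h\alpha(x)=\sum_p\alpha(p)G_x(p')$. The claims follow from (1) and the discrete maximum principle. For $d=3$, the Green's function of $\mathbb Z^3$ is $O((1+|y|)^{-1})$ [17, Theorem 4.3.1]. By comparison, $G_x(y)\lesssim(h+|x-y|)^{-1}$. The hosts have spacing $h^{1/3}$, so $U_\alpha\lesssim h(h^{-1}+(h^{1/3})^{-3})\lesssim1$. ∎

### 5.3 Local Minimizers

Write $W=\pi_hw+e$, with $e\in V_{h,0}$ and $|e|_\Omega\le\delta<1$. For small $\delta$ and $h$, we have $m<Y(W)<M$ on all hosts. Let $v_T^i(W)$ and $R_T^i(W)$ be the minimizers and values from Proposition 4.2 on the host $T$, for $\ell=Y(W)|_T$. Define

$$\mathcal F_\alpha(W)=E(Y(W))+\sum_{T\in J_h}\big(\alpha_TR_T^1(W)+(1-\alpha_T)R_T^0(W)\big)$$

By Proposition 4.2(2) and the proof of Lemma 2.1, $R_T^0$ satisfies (2.4) and (2.5). Scaling (4.2) and applying the chain rule gives, for $\chi\in V_{h,0}$,

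$$|(R_T^1)'\chi|\lesssim\rho h^{d-2}|\chi|_T,\qquad|(R_T^1)''(\chi,\chi)|\lesssim\rho h^{d-2}|\chi|_T^2,\qquad(R_T^1)'G_x\gtrsim\rho h^{d-2}|G_x|_T \tag{5.2}$$

For $d=2$ we used that $\chi$ vanishes at the anchor, and for $d=3$ we used Lemma 5.1(1). We also introduce the convex set

$$\mathcal B=\{e\in V_{h,0}:|e|_\Omega\le\delta,\ K_x(e)\le\delta^2\text{ for all }x\}$$

**Proposition 5.2.** *One can fix $\delta$ and $\rho$ so that the following hold for all small $h$ and all $\alpha\in[0,1]^{J_h}$. There is exactly one critical point $W_\alpha=\pi_hw+e_\alpha$ of $\mathcal F_\alpha$ with $e_\alpha\in\mathcal B$, and it depends continuously on $\alpha$. On $\pi_hw+\mathcal B$,*

$$\mathcal F_\alpha''(\chi,\chi)\ge\tfrac12\|\nabla\chi\|^2\qquad\chi\in V_{h,0} \tag{5.3}$$

*At every interior node,*

$$\boxed{c\rho\,U_\alpha(x)-Ch^{1/2}\le-e_\alpha(x)\le C\rho\,U_\alpha(x)+Ch^{1/2}} \tag{5.4}$$

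*Proof.* The constants in this proof are independent of $\delta$ and $\rho$. The function $w$ is harmonic and in $H^2$, and $\pi_hw$ is bounded in $W^{1,6}$. Also $h|\nabla e|\lesssim\delta$. Thus (2.4) gives

$$\Big|\mathcal F_\alpha'(W)\chi-(\nabla e,\nabla\chi)-\sum_{T\in J_h}\alpha_T(R_T^1)'\chi\Big|\lesssim h\|\nabla\chi\|+\sum_T|\chi|_T\|\nabla e\|_T^2 \tag{5.5}$$

Minimize $\mathcal F_\alpha$ over the box $|e|_\Omega\le\delta$, and take $\chi=\pi_h(G_xe)$. Since $e-s\chi$ lies in the box for small $s>0$, we have $\mathcal F_\alpha'(W)\chi\le0$. Moreover, $|\chi|_T\le\delta|G_x|_T$ and

$$\|\nabla\chi\|^2\lesssim|G_x|_\Omega K_x(e)+\delta^2\|\nabla G_x\|^2\lesssim h^{-1}(1+K_x(e))$$

Lemma 5.1(2), (5.2), and (5.5) yield

$$e(x)^2+K_x(e)\lesssim h^{1/2}(1+K_x(e))^{1/2}+\delta K_x(e)+\delta\rho\,U_\alpha(x)$$

For small $\delta$ and $h$, absorption gives

$$e(x)^2+K_x(e)\lesssim\delta\rho\,U_\alpha(x)+h^{1/2} \tag{5.6}$$

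Choose $\rho$ small compared with $\delta$, and then take $h$ small. By Lemma 5.1(5), the left side is less than $\delta^2$. The minimizer is therefore interior to the box, so it is a critical point, and $e\in\mathcal B$.

Taking $\chi=G_x$ in (5.5) and using (5.6), we get

$$-e(x)=\sum_{T\in J_h}\alpha_T(R_T^1)'G_x+O\big(\delta\rho\,U_\alpha(x)+h^{1/2}\big)$$

For small $\delta$, this and (5.2) prove (5.4).

For any $e\in\mathcal B$, we have $h|\nabla W|\lesssim\delta+h^{1/2}$. Sobolev's inequality and Lemma 5.1(3) give

$$\int_\Omega|\nabla W|^2\chi^2+h^{d-2}\sum_{T\in J_h}|\chi|_T^2\lesssim\|\nabla\chi\|^2$$

By (2.5) and (5.2),

$$\mathcal F_\alpha''(\chi,\chi)\ge\big(1-C(\delta+\rho+h^{1/2})\big)\|\nabla\chi\|^2$$

This proves (5.3) and uniqueness in $\mathcal B$. Continuity follows from uniqueness and compactness. ∎

From now on $\delta$ and $\rho$ are fixed. For $\alpha\in\{0,1\}^{J_h}$, define

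$$u_{h,\alpha}=Y(W_\alpha)+\sum_{T\in J_h}v_T^{\alpha_T}(W_\alpha)$$

**Theorem 5.3.** *For small $h$, the functions $u_{h,\alpha}$ are distinct, uniformly bounded, nondegenerate local minimizers of $E$ among the piecewise linears on $\mathcal T_h^*$ with boundary values $\pi_hg$. In particular, there are at least $2^{c/h}$ such minimizers.*

*Proof.* Every competitor has a unique representation $Y(W)+\sum v_T$ with $v_T\in V_T$. In these coordinates $u_{h,\alpha}$ is a critical point. The Hessian block for the variables $v_T$ is positive definite by Proposition 4.2. Its Schur complement is $\mathcal F_\alpha''(W_\alpha)$, which is positive definite by (5.3). The uniform bound follows from Proposition 4.2(1). Finally, $\alpha_T=1$ exactly when $|v_T|_T\ge1$, so the minimizers are distinct. ∎

### 5.4 Limits of the Local Minimizers

Summing $K_x(e_\alpha)\le\delta^2$ over $x$ and using Lemma 5.1(4), we see that $e_\alpha$ is uniformly bounded in $H^1_{\rm loc}(\Omega)$. As it is also bounded in $L^\infty$, every sequence has a subsequence converging in $L^2(\Omega)$. The hosts have vanishing total volume, and $|Y(W)-\Psi(W)|\lesssim h|\nabla W|$. Hence, uniformly in binary $\alpha$,

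$$\|u_{h,\alpha}-\Psi(w+e_\alpha)\|\to0 \tag{5.7}$$

We use two classical facts on the square. First, the Poisson integral $\mathcal H$ is an order isomorphism from $L^\infty(\partial\Omega)$ onto the bounded harmonic functions [18]. Second, $\mathcal H_h\phi\to\mathcal H\phi$ uniformly for continuous $\phi$ [19].

**Lemma 5.4.** *Let $d=2$. There is $c_0>0$ with the following property. Every $L^2$-limit of $e_{\alpha_h}$, with $h\to0$ and $\alpha_h\in[0,1]^{J_h}$, has the form $-\mathcal H\tilde f$ with $0\le\tilde f\le1$. On an open arc where all $\alpha_h$ vanish, $\tilde f=0$. On an open arc where they all equal one, $\tilde f\ge c_0$.*

*Proof.* We have $G_x(x)=\max_\chi\chi(x)^2/\|\nabla\chi\|^2$. Since points have zero capacity in the plane, this tends to infinity uniformly on compact subsets of $\Omega$. If $x$ is a vertex of $T$, then $G_x(x)\|\nabla e_\alpha\|_T^2\le\delta^2$. Hence $h|\nabla W_\alpha|\to0$ locally uniformly.

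For $\phi\in C_c^\infty(\Omega)$, the support of $\pi_h\phi$ eventually misses the hosts. By (2.4) and the local energy bound, $(\nabla W_\alpha,\nabla\pi_h\phi)\to0$. The limit of $e_{\alpha_h}$ is thus harmonic, and by (5.4) it takes values in $[-\delta,0]$.

If $\phi_1\le\alpha_h\le\phi_2$ at the boundary nodes, with $\phi_1,\phi_2$ continuous, then (5.4) and Lemma 5.1(5) give $c_0\phi_1\le\tilde f\le C\phi_2$. Cutoff functions on the arcs give the last two assertions. ∎

**Theorem 5.5.** *Let $d=2$. There is $\delta_0>0$ such that, for every measurable $\tilde g$ with*

$$0\le g-\tilde g\le\delta_0\ \text{ on }\Gamma,\qquad\tilde g=g\ \text{ on }\partial\Omega\setminus\Gamma$$

*there are $\alpha_h\in\{0,1\}^{J_h}$ for which*

$$\boxed{u_{h,\alpha_h}\to\Psi(\mathcal H\Phi(\tilde g))\quad\text{in }L^2(\Omega)} \tag{5.8}$$

*The limit is the solution with boundary data $\tilde g$, although neither the meshes nor the imposed values $\pi_hg$ depend on $\tilde g$.*

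*Proof.* Choose $\delta_0$ so that $f=\Phi(g)-\Phi(\tilde g)$ satisfies $0\le f\le c_0/2$. By (5.7), it suffices to show that

$$\min_{\alpha\in\{0,1\}^{J_h}}\|e_\alpha+\mathcal Hf\|\to0 \tag{5.9}$$

Fix $0<\sigma<c_0/4$. Choose disjoint closed segments $I_1,\dots,I_k\subset\Gamma$ of length at most $\sigma$, avoiding the corners and covering $\Gamma$ up to measure $\sigma$. Write $\langle\cdot\rangle_i$ for the mean over $I_i$. There are $\phi_i\in C_c^\infty(\Omega)$ with

$$|(\mathcal H\tilde f,\phi_i)-\langle\tilde f\rangle_i|\le\tfrac\sigma2\|\tilde f\|_{L^\infty}\qquad\forall\tilde f\in L^\infty(\partial\Omega) \tag{5.10}$$

Indeed, the functionals $(\mathcal H\,\cdot\,,\phi)$ form a subspace of $L^1(\partial\Omega)$. Its annihilator is trivial because $\mathcal H$ is injective, so it is dense.

Number the $n_i$ anchors in $I_i$. For $\tau\in[0,1]^k$, give the $j$th of them the weight $\min\{1,(\tau_in_i-j+1)_+\}$, and give all remaining hosts weight zero. This defines $\alpha(\tau)$, which is continuous in $\tau$ and has at most $k$ fractional entries. Put

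$$F_i(\tau)=-(e_{\alpha(\tau)},\phi_i)-\langle f\rangle_i-\sigma$$

By compactness, Lemma 5.4, and (5.10),

$$\limsup_{h\to0}\ \max_{\tau_i=0}F_i\le-\frac\sigma2<0,\qquad\liminf_{h\to0}\ \min_{\tau_i=1}F_i\ge\frac{c_0-3\sigma}2>0$$

For small $h$, each $F_i$ thus has opposite signs on the faces $\tau_i=0$ and $\tau_i=1$. The Poincaré–Miranda theorem gives a common zero $\tau$.

Round $\alpha=\alpha(\tau)$ down to a binary vector $\beta$, and let $\chi=e_\beta-e_\alpha$. By (5.3),

$$\tfrac12\|\nabla\chi\|^2\le(\mathcal F_\alpha-\mathcal F_\beta)'(W_\beta)\chi\lesssim\sum_{\alpha_T\ne\beta_T}|\chi|_T\lesssim k\|\nabla\chi\|$$

In the last step we used that $\chi$ vanishes at the anchors. Every limit of $\chi$ therefore belongs to $H_0^1(\Omega)$. It is also harmonic, so it is zero. Rounding thus does not change the limits.

Consequently, every limit $-\mathcal H\tilde f$ of $e_\beta$ satisfies $0\le\tilde f\le1$, $\tilde f=0$ outside the segments, and $|\langle\tilde f-f\rangle_i|\le2\sigma$. As $\sigma\to0$, any such functions converge weak* to $f$. Their Poisson integrals converge pointwise and boundedly, and hence in $L^2$. This proves (5.9). ∎

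**Theorem 5.6.** *Let $d=3$ and $\alpha\equiv1$. The local minimizers $u_{h,\alpha}$ are bounded in $H^1(\Omega)\cap L^\infty(\Omega)$. Each of their weak limits has trace $g$, and none is a weak solution of the Euler–Lagrange equation.*

*Proof.* Taking $\chi=e_\alpha$ in (5.5) gives

$$\|\nabla e_\alpha\|^2\lesssim h\|\nabla e_\alpha\|+\delta\|\nabla e_\alpha\|^2+h\,\#J_h$$

The constant is independent of $\delta$, which we may assume was chosen small enough for absorption. Thus $e_\alpha$ is bounded in $H_0^1$. By scaling, $\sum_T\|\nabla v_T^1\|_T^2\lesssim h\,\#J_h\lesssim1$, so $u_{h,\alpha}$ is bounded in $H^1$.

Lemma 5.1(4) gives $h^3\sum_xU_\alpha(x)\gtrsim h\,\#J_h\gtrsim1$. By (5.4),

$$\int_\Omega e_\alpha=h^3\sum_xe_\alpha(x)\le-c<0$$

for small $h$. By (5.7), every limit is $\Psi(w+\tilde e)$ with $0\ne\tilde e\in H_0^1(\Omega)$. It has trace $g$, and its Kirchhoff transform is not harmonic. ∎

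**Remark.** By nondegeneracy, each $u_{h,\alpha}$ extends to a smooth branch over nearby boundary data. Every such branch is a local finite element solution operator. It has zero residual and locally minimizes the energy for each input.

## 6 Consequences for the Inverse Problem

Let $\omega\subset\Omega$ be open and nonempty. Let

$$\mathcal G=\Big\{\sum_{i=1}^N\hat g_i\varphi_i:\hat g_i\in I_i\Big\}$$

where the $I_i$ are compact intervals and the $\varphi_i\in H^2(\Omega)$ have linearly independent traces. Given a measurement $u_0$, the discrete inverse problem of [1] is

$$\min\|u_0-v\|_\omega\quad\text{over all }v\text{ solving (2.3) for some data in }\mathcal G \tag{6.1}$$

**Theorem 6.1.** *Let $A=\max_{g\in\mathcal G}|g|_{\partial\Omega}$.*

1. *If $A<2\sqrt2$, then for small $h$, all $u=u(g)$ with $g\in\mathcal G$, and all $u_0\in L^2(\omega)$, every minimizer $u_h$ of (6.1) satisfies*

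$$\boxed{\|u-u_h\|_{H^1(\Omega)}\lesssim h+\|u-u_0\|_\omega} \tag{6.2}$$

2. *If $A>2\sqrt2$ and $\Omega$ is the unit square, there are $g\in\mathcal G$, a quasi-uniform, shape regular mesh family, and measurements $u_{0,h}\to u(g)$ in $L^2(\omega)$, for which (6.1) has minimizers with zero misfit and $\|u(g)-u_h\|_{H^1(\Omega)}\to\infty$.*

*Proof.* (1) We first show that, on $\mathcal G$,

$$\|u(g)-u(g')\|_{H^1}\lesssim\|\hat g-\hat g'\|_{\mathbb R^N}\lesssim\|u(g)-u(g')\|_\omega \tag{6.3}$$

The first bound follows from (2.2). If the second fails along a sequence of pairs, we may assume that $g$ and $g'$ converge, and that $(g-g')/\|\hat g-\hat g'\|_{\mathbb R^N}$ tends to some $\varphi$ with nonzero trace. Then $(\Phi(g)-\Phi(g'))/\|\hat g-\hat g'\|_{\mathbb R^N}$ converges uniformly to $b\varphi$, with $b\ge1$. The harmonic function $\mathcal H(b\varphi)$ vanishes in $\omega$, and hence everywhere, which is a contradiction.

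Now let $u_h$ have data $g'$. Comparison with the discrete solution for $g$, together with Theorem 3.2, gives $\|u(g)-u(g')\|_\omega\lesssim h+\|u-u_0\|_\omega$. Then (6.3) and (3.3) give (6.2).

(2) Choose $g\in\mathcal G$ above the threshold and use the meshes $\mathcal T_h^*$. Set $\alpha_T=1$ on the $\lfloor h^{-1/2}\rfloor$ hosts nearest to a fixed point of $\Gamma$, and $\alpha_T=0$ elsewhere. By Lemma 5.4 and (5.7), $u_{h,\alpha}\to u(g)$ in $L^2(\Omega)$. Take $u_{0,h}=u_{h,\alpha}|_\omega$, so that $u_{h,\alpha}$ has zero misfit.

On a host with $\alpha_T=1$, the gradient of $v_T^1$ is orthogonal to constants. Also $\|\nabla v_T^1\|_T\gtrsim|v_T^1|_T\ge1$ by scaling. Hence $\|\nabla u_{h,\alpha}\|^2\gtrsim h^{-1/2}$. ∎

**Example (One unknown coefficient).** On the unit square, let $\mathcal G$ consist of the constants in $[3,4]$. Apply Theorem 5.5 with $g=4$ and $\tilde g=4-\delta_0$, where we may take $\delta_0\le1$. We obtain strict local minimizers with boundary value $4$ that converge in $L^2(\Omega)$ to the exact solution $u=4-\delta_0$. With vanishing noise, problem (6.1) can therefore return the wrong coefficient, even when $\omega=\Omega$.

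## 7 Conclusions

We determined the range of amplitudes for which the discretization of (1.1) is free of spurious solutions on all fine quasi-uniform meshes. The main findings are:

1. Below $2\sqrt2$, the finite element solution operator is well defined, and the forward and inverse problems are approximated at the optimal rate.
2. Above $2\sqrt2$, shape regularity and a small mesh size ensure neither uniqueness nor convergence of local minimizers.
3. In the plane, a single boundary datum can produce an infinite-dimensional family of limits. Finite-dimensional boundary data then no longer stabilize the discrete inverse problem.

For this particular energy, the spurious solutions can be removed by minimizing $\frac12\|\nabla\pi_h\Phi(v)\|^2$ instead. This functional has the same unknowns and exactly one critical point on every mesh.

Our counterexamples contain very flat elements, although their shapes do not deteriorate as $h\to0$. We do not claim that the computations in [1], which use uniform meshes, are affected. It remains open whether uniform or acute meshes have a finite threshold, and what happens for nonconstant data of amplitude exactly $2\sqrt2$.

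## References

[1] E. Burman, M. G. Larson, K. Larsson, C. Lundholm. Stabilizing and solving unique continuation problems by parameterizing data and learning finite element solution operators. arXiv:2412.04409.

[2] E. Burman, L. Oksanen. Finite element approximation of unique continuation of functions with finite dimensional trace. arXiv:2305.06800.

[3] E. Burman, L. Oksanen, Z. Zhao. Computational unique continuation with finite dimensional Neumann trace. arXiv:2402.13695.

[4] M. G. Larson, C. Lundholm, A. Persson. Learning nonlinear finite element solution operators using multilayer perceptrons and energy minimization. arXiv:2412.04596.

[5] J. Douglas, T. Dupont. A Galerkin method for a nonlinear Dirichlet problem. *Math. Comp.* 29, 1975.

[6] I. Hlaváček, M. Křížek, J. Malý. On Galerkin approximations of a quasilinear nonpotential elliptic problem of a nonmonotone type. *J. Math. Anal. Appl.* 184, 1994.

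[7] N. André, M. Chipot. Uniqueness and nonuniqueness for the approximation of quasilinear elliptic equations. *SIAM J. Numer. Anal.* 33, 1996.

[8] S. Pollock, Y. Zhu. Uniqueness of discrete solutions of nonmonotone PDEs without a globally fine mesh condition. arXiv:1704.04319.

[9] F. Brezzi, J. Rappaz, P.-A. Raviart. Finite dimensional approximation of nonlinear problems, Part I. *Numer. Math.* 36, 1980.

[10] M. Giaquinta, E. Giusti. On the regularity of the minima of variational integrals. *Acta Math.* 148, 1982.

[11] S. Hildebrandt, K.-O. Widman. Some regularity results for quasilinear elliptic systems of second order. *Math. Z.* 142, 1975.

[12] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Math. Comp.* 28, 1974.

[13] V. Kučera. On necessary and sufficient conditions for finite element convergence. arXiv:1601.02942.

[14] A. Quiriny, V. Kučera, J. Lambrechts, N. Moës, J.-F. Remacle. The tempered finite element method. arXiv:2411.17564.

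[15] J. Szotkowski et al. DG = FEM + flat elements, Part I: Diffusion. arXiv:2605.19037.

[16] D. Cioranescu, F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

[17] G. F. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[18] J. B. Garnett, D. E. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[19] R. Courant, K. Friedrichs, H. Lewy. Über die partiellen Differenzengleichungen der mathematischen Physik. *Math. Ann.* 100, 1928.
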